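# Converse Existence Results for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which equilibrium problems have a solution on every weakly compact convex feasible set. Suppose that the derivative of the bifunction on the diagonal is a $C^1$ operator $T$ on a Banach space. We prove that such solvability forces every $T'(x)$ to be asymptotically nonnegative along weakly null sequences, and that the strict form of this condition is locally sufficient. If only approximate solutions are required, then $T'(x)$ must either have this property or be symmetric on the kernel of $T(x)$. We obtain complete characterizations for affine operators, for superposition operators $u\mapsto a(u)$ with $a$ continuous on a convex body, and for scalar operators $-\operatorname{div}a(\nabla u)$ with $a$ continuous and of standard growth. In the last two cases, solutions exist on all such sets if and only if $a$ is monotone, and approximate solutions exist on all such sets if and only if the operator is monotone or a gradient.

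**Keywords:** Equilibrium Problems, Variational Inequalities, Monotonicity, Gap Functions.

## 1 Introduction

Let $X$ be a real Banach space, $K\subset X$ a nonempty closed convex set, and $f:K\times K\to\mathbb R$. Each convex set $C\subset K$ defines an *equilibrium problem* in the sense of Blum and Oettli [3]:

$$\text{EP}(f,C):\quad\text{find } x\in C \text{ such that } f(x,y)\ge 0\text{ for all } y\in C.$$

We keep the labels of Iusem and Sosa [13] for the standing assumptions, with semicontinuity understood in the norm topology.

- **P1:** $f(x,x)=0$ for all $x\in K$.
- **P2:** Each $f(x,\cdot)$ is convex and lower semicontinuous.
- **P3:** Each $f(\cdot,y)$ is upper semicontinuous.

We do not assume their pseudomonotonicity property:

- **P4:** $f(x,y)\ge0$ implies $f(y,x)\le 0$.

Their P5 and P6 concern unbounded sets. We add one standing assumption, differentiability on the diagonal.

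- **P7:** There is $T:K\to X^*$ such that $t^{-1}f(x,x+t(y-x))\to\langle T(x),y-x\rangle$ as $t\downarrow0$, uniformly on bounded subsets of $K\times K$.

Call $C\subset K$ *admissible* if it is nonempty, convex and weakly compact. We say that $f$ is *hereditarily solvable* if EP$(f,C)$ has a solution for every admissible $C$. The number

$$m(f,C):=\inf_{x\in C}\ \sup_{y\in C}\,\bigl(-f(x,y)\bigr)\ \ge 0$$

vanishes exactly when EP$(f,C)$ can be solved with arbitrarily small error. We say that $f$ *has no gap* if $m(f,C)=0$ for every admissible $C$.

We will characterize both properties in the following three cases.

a) **Affine problems.** Here $K=X$ and $f(x,y)=\langle Ax-h,y-x\rangle$, where $A:X\to X^*$ is bounded and linear and $h\in X^*$.

b) **Integral problems.** Let $K_0\subset\mathbb R^n$ be compact and convex, with nonempty interior. Let $f_0$ be a continuous bifunction on $K_0$ satisfying P1, P2 and P7, with a continuous diagonal derivative $a:K_0\to\mathbb R^n$. Let $K$ consist of the $K_0$-valued elements of $X=L^2([0,1];\mathbb R^n)$, and put
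$$f(u,v)=\int_0^1 f_0(u(\omega),v(\omega))\,d\omega .$$
Then $T(u)=a\circ u$. Stochastic and time-dependent equilibrium models take this form.

c) **Quasilinear problems.** Let $\Omega\subset\mathbb R^n$ be nonempty, bounded and open, $1<p<\infty$, $K=X=W_0^{1,p}(\Omega)$ and $h\in X^*$. For a continuous $a:\mathbb R^n\to\mathbb R^n$ with $|a(\xi)|\le c(1+|\xi|^{p-1})$, put
$$f(u,v)=\int_\Omega\langle a(\nabla u),\nabla v-\nabla u\rangle-\langle h,v-u\rangle .$$

The classical existence theorems give sufficient conditions for hereditary solvability. Ky Fan's inequality [10] applies when each $f(\cdot,y)$ is weakly upper semicontinuous, and so it covers every finite dimensional problem. In infinite dimension one usually assumes some form of monotonicity, as in Hartman and Stampacchia [11], Leray and Lions [14], Brezis [5], and Bianchi and Schaible [2].

Iusem and Sosa sought conditions that are also necessary. In reflexive spaces, assuming P4, they characterized existence on unbounded sets ([13], Theorem 3.12). They noted that without P4 or weak semicontinuity their method already fails on bounded sets ([13], Remark 2.3). They also conjectured that P4 is forced whenever EP$(f,K)$ has the same nonempty solution set as the convex feasibility problem "$f(y,x)\le0$ for all $y\in K$".

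As stated, the conjecture is false. For $f(x,y)=y(y-x)$ on $\mathbb R$ both solution sets are $\{0\}$, yet $f(1,-1)=f(-1,1)=2$. The question behind it remains: does solvability force monotonicity? The closest result known to us is linear and is due to Ernst and Théra.

**Theorem 1.1** ([9]) *Let $A$ be a bounded linear operator on an infinite dimensional real Hilbert space. The problems in (a) are hereditarily solvable for all $h$ if and only if $A$ is pseudomonotone in the sense of Brezis.*

Other converses have different hypotheses. Boccardo and Dacorogna [4] deduce monotonicity of the coefficient from Brezis pseudomonotonicity of a differential operator. Ball and Murat [1] deduce quasiconvexity from the existence of global minimizers under lower order perturbations. Lin and Sternfeld [15] start from a noncompact convex set and construct a Lipschitz map without approximate fixed points. Here the nonlinear operator is given, and we must construct a set on which it has no stationary point of any kind.

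In section 2 we construct such sets for two model problems. The idea of leading a solution away along a path, with a countercurrent beside it, comes from Hirsch, Papadimitriou and Vavasis [12]. The quadratic form that confines solutions to the path is of the kind used by Motzkin and Straus [16]. In section 3 we prove a local criterion for $C^1$ operators $T$ on any Banach space. In section 4 we settle cases (a), (b) and (c). In (b) and (c), hereditary solvability is equivalent to monotonicity of $a$, and $f$ has no gap exactly when $T$ is monotone or a gradient.

## 2 Equilibrium problems and two model problems

Put $f_T(x,y):=\langle T(x),y-x\rangle$, and write VI$(T,C)$ for EP$(f_T,C)$.

**Lemma 2.1** *For admissible $C$, the problems EP$(f,C)$ and VI$(T,C)$ have the same solutions, and $m(f,C)=0$ if and only if $m(f_T,C)=0$.*

**Proof:** By P1 and P2, $f\ge f_T$. If $f_T(x,y)\le-\theta<0$ with $x,y\in C$, then P7 gives $f(x,x+t(y-x))\le-t\theta/2$ for some $t\in(0,1)$ depending only on $\theta$ and $C$. □

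The next lemma records the two known sources of existence.

**Lemma 2.2**

1. *If $T$ is continuous and $f_T$ satisfies P4, in particular if $T$ is continuous and monotone, then $f$ is hereditarily solvable.*
2. *Suppose that $f_T(x,y)$ is the directional derivative $V'(x;y-x)$ of a continuous function $V:K\to\mathbb R$ which is bounded on bounded sets. Then $f$ has no gap.*

**Proof:** For item 1 see [2], or [13], section 2. For item 2, Ekeland's principle [8] gives, for each $\theta>0$, a point $x\in C$ with $V(y)\ge V(x)-\theta\|y-x\|$ on $C$. Hence $f_T(x,\cdot)\ge-\theta\operatorname{diam}C$ on $C$. □

The rest of this section takes place in $\ell_1$, paired with $\ell_\infty$. We write $\delta_1,\delta_2,\dots$ for the unit vectors and $|\cdot|$ for the $\ell_2$ norm. Compactness and lower semicontinuity refer here to coordinatewise convergence. A map is *$\varepsilon$-small* if its supremum norm and its Lipschitz constant are at most $\varepsilon$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

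Let $\Delta:=\{x\in\ell_1: x\ge0,\ \sum x_i\le 8\}$, a compact convex set. Define

$$r=r(x):=\sum_i x_i,\qquad q_i=q_i(x):=\sum_{|j-i|\ge2}x_j,\qquad \eta:=10^{-4},$$

$$g(r):=(r-1)(r-7),\qquad w(r):=\int_0^r g,$$

$$\phi_0(x):=\tfrac12|x|^2+\tfrac18\sum_i x_iq_i+\eta\bigl(w(r)+2(r-4)x_1\bigr).$$

Then $\nabla\phi_0(x)=x+F^0(x)$, where

$$F^0_1=\tfrac14q_1+\eta\,(g(r)+2x_1+2r-8),\qquad F^0_i=\tfrac14q_i+\eta\,(g(r)+2x_1)\quad(i\ge2).$$

For $k\ne l$ put $p_{kl}(r,t):=r\bigl((1-t)\delta_k+t\delta_l\bigr)$. For $i\ge2$ and $\sigma\in\{1,7\}$ define the strip

$$\Sigma_i^\sigma:=\{p_{i,i+1}(r,t): |r-\sigma|\le\tfrac14,\ 0\le t\le1\}.$$

Finally, put $s_1:=1$ and $s_7:=-1$.

The function $\phi_0-\frac12|x|^2$ has an infinitely long trough along the strips with $\sigma=7$, and a ridge along those with $\sigma=1$. The next lemma shows that a forward drift in the trough and a backward drift on the ridge, however weak, remove all solutions.

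**Lemma 2.3** *Let $F=F^0+E$, where $E:\Delta\to\ell_\infty$ is $\varepsilon$-small. Suppose that for all $i\ge2$ and $\sigma\in\{1,7\}$,*

$$s_\sigma\bigl(F_{i+1}(x)-F_i(x)\bigr)>0\quad\text{whenever } x\in\Sigma_i^\sigma\text{ and }\langle F(x),x\rangle=0. \tag{1}$$

*If $\varepsilon$ is below an absolute constant, then VI$(F,\Delta)$ has no solution.*

**Proof:** Let $x$ be a solution. Then $F_i\le0$ whenever $x_i>0$, and if $r<8$ then $F_i\ge0$ for all $i$.

*Step 1: $\frac12<r<8$.* If $r=8$, then every $F_i$ is positive, which is impossible. If $r\le\frac12$, then $F_i>0$ for $i\ge2$, so $x=r\delta_1$. At such a point

$$F_1=\eta\,(r^2-4r-1)+O(\varepsilon), \tag{2}$$

which is negative. This proves the claim, and therefore

$$F_i\ge0,\qquad x_iF_i=0\qquad\text{for all } i. \tag{3}$$

*Step 2: the support.* If $x_i>0$, then (3) gives $q_i\le68\eta+4\varepsilon<0.01$. If $x_i,x_j>0$ with $j\ge i+3$, then $r\le q_i+q_j<0.02$, contrary to Step 1. Thus the support has a least element $\alpha$ and a greatest element $\beta\le\alpha+2$. If $\beta=\alpha+2$, then $x_\alpha=q_\beta$ and $x_\beta=q_\alpha$ are less than $0.01$, and so $x_{\alpha+1}>0$.

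*Step 3: $r$ is close to 1 or 7.* Suppose first that $\alpha=1$ and $\beta\le2$. Then $q_1=q_2=0$, and $F_1=0\le F_2$ gives $r\le4+O(\varepsilon)$. If $\beta=1$, then (2) gives $F_1<0$. If $\beta=2$, then $F_1=F_2$, so $r=4+O(\varepsilon)$ and $F_2\le\eta(-9+8)+O(\varepsilon)<0$. Both conclusions contradict (3).

By Step 2, it follows that $x_1<0.01$ and that some $j\ge2$ has $x_j>0$ and $q_j=0$. From $F_j=0$ we get $|g(r)|\le0.03$. Hence $|r-\sigma|\le0.01$ for some $\sigma\in\{1,7\}$.

*Step 4: the contradiction.* Let $i=\alpha$ if $\sigma=7$, and $i=\beta-1$ if $\sigma=1$. By (3),

$$s_\sigma\bigl(F_{i+1}(x)-F_i(x)\bigr)\le0. \tag{4}$$

Let $\nu<0.01$ be the sum of the coordinates of $x$ outside $\{i,i+1\}$. This mass lies at $i+2$ if $\sigma=7$, and at $i-1$ if $\sigma=1$. In both cases $s_\sigma(q_{i+1}-q_i)=\nu$.

If $i=1$, the left side of (4) equals $\nu/4+2\eta|r-4|+O(\varepsilon)$, which is positive. So $i\ge2$, and the left side of (4) equals

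$$\nu/4+s_\sigma\bigl(E_{i+1}(x)-E_i(x)\bigr). \tag{5}$$

Write $x_i\delta_i+x_{i+1}\delta_{i+1}=p_{i,i+1}(\bar r,t)$. For $|r'-\sigma|\le\frac14$, let $R(r')$ be the value of $(1-t)F_i+tF_{i+1}$ at $p_{i,i+1}(r',t)$. The function $R-\eta g$ is $\varepsilon$-small, and $|g'|\ge5$ on this interval. Therefore $R$ has a unique zero $\hat r$, and $|\hat r-\bar r|\le|R(\bar r)|/(4\eta)$.

By (3), $(1-t)F_i(x)+tF_{i+1}(x)=0$. Since $F$ is Lipschitz, $R(\bar r)=O(\nu)$. Hence $\hat x:=p_{i,i+1}(\hat r,t)$ satisfies $\|x-\hat x\|_1=O(\nu)$. Condition (1) gives $s_\sigma(E_{i+1}(\hat x)-E_i(\hat x))>0$. So (5) is strictly larger than $\nu/4-O(\varepsilon)\nu\ge0$, contradicting (4). □

We produce the drifts by modifying $\phi_0$ without losing convexity.

**Lemma 2.4** *For $i\ge2$ and $\sigma\in\{1,7\}$, let $\psi_i^\sigma\in C^1[0,1]$ satisfy $\psi_i^\sigma(1)=\psi_{i+1}^\sigma(0)$. Suppose that these functions and their derivatives are $\varepsilon$-small. Then there is a $C^1$ function $\Psi$ on a neighborhood of $\Delta$, depending linearly on the $\psi_i^\sigma$, such that:*

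1. *$\Psi(p_{i,i+1}(r,t))=\psi_i^\sigma(t)$ on $\Sigma_i^\sigma$;*
2. *$\Psi$ and $\nabla\Psi$ are $O(\varepsilon)$-small on $\Delta$;*
3. *for small $\varepsilon$, the function $\phi:=\phi_0+\Psi$ is convex and lower semicontinuous on $\Delta$, and $|\phi|<50$.*

**Proof:** Fix $\sigma$. Put $c_i:=\psi_i^\sigma(0)$ and

$$b_i(t):=\psi_i^\sigma(t)-c_i(1-t)^2-c_{i+1}t^2,$$

so that $b_i(0)=b_i(1)=0$. Extend $b_i$ to a $C^1$ function which is affine on each side of $[0,1]$. Define

$$H^\sigma(y):=\sum_{i\ge2}\bigl[c_iy_i^2+y_i\,b_i(y_{i+1})+y_{i+1}\,b_i(1-y_i)\bigr].$$

Substitution gives $H^\sigma((1-t)\delta_i+t\delta_{i+1})=\psi_i^\sigma(t)$. Each summand vanishes at the origin together with its gradient, and its gradient is $O(\varepsilon)$-Lipschitz on $[-18,18]^2$. Each variable occurs in at most two summands. Thus $H^\sigma$ and its gradient are $O(\varepsilon)$-small on the ball $|y|<18$ of $\ell_2$.

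Fix a smooth function $\chi$ with support in $(-\frac12,\frac12)$ and equal to 1 on $[-\frac14,\frac14]$. For independent variables $x\in\ell_2$, $|x|<9$, and $r\in\mathbb R$, put

$$\tilde\Psi(x,r):=\sum_\sigma\chi(r-\sigma)H^\sigma(x/r).$$

This function and its gradient are $O(\varepsilon)$-small in the Hilbert norm. So $\Psi(x):=\tilde\Psi(x,r(x))$ satisfies items 1 and 2.

We have $\phi(x)=\Phi(x,r(x))$, where

$$\Phi(x,r):=\tfrac38|x|^2-\tfrac14\sum_i x_ix_{i+1}+\tfrac18r^2+\eta\bigl(w(r)+2(r-4)x_1\bigr)+\tilde\Psi(x,r).$$

On $\Delta\times[0,8]$, the Hessian of the sum of the first three terms is at least $\frac14I$, and that of the fourth term is at least $-10\eta I$. Hence $\Phi$ is convex for small $\varepsilon$, and so is $\phi$. Moreover,

$$\partial_r\Phi\ge r/4+\eta g(r)-O(\varepsilon)\ge7\eta-O(\varepsilon)>0.$$

Suppose that $x^k\to x$ coordinatewise in $\Delta$ and $r(x^k)\to r'$. Then $r'\ge r(x)$, and weak lower semicontinuity of $\Phi$ in $\ell_2\times\mathbb R$ gives $\liminf\phi(x^k)\ge\Phi(x,r')\ge\phi(x)$. Finally, $|\phi_0|\le41$. □

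Our first model is a small nonlinear perturbation of $-I$. The perturbation has a drift of its own, and a bounded $\Psi$ can cancel it only if its total along the path stays bounded. We arrange this by reordering the coordinates.

**Proposition 2.5** *Let $\tau:\Delta\times[-50,50]\to\ell_\infty$ be $\varepsilon$-small, with $\varepsilon$ below an absolute constant. Then there is a nonempty compact convex set $\hat C\subset\Delta\times[-50,50]$ on which the variational inequality for*

$$(x,z)\mapsto(-x+\tau(x,z),\,1)$$

*has no solution.*

**Proof:** Fix $k\ne l$ and $\sigma\in\{1,7\}$. For $t\in[0,1]$, $s\in[-1,1]$ and $|r-\sigma|\le\frac14$, evaluate $\tau$ at

$$x=p_{kl}(r,t),\qquad z=\tfrac12|x|^2+\eta w(r)+s,$$

and consider the equation

$$\eta g(r)+(1-t)\tau_k+t\tau_l=0. \tag{6}$$

Since $|g'|\ge5$, it has a unique root $r$, which is $O(\varepsilon)$-Lipschitz in $(t,s)$. Let $G^\sigma_{kl}(t,s)$ be the value of $r(\tau_l-\tau_k)$ at this root. These functions are $O(\varepsilon)$-small, and

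$$G_{lk}^\sigma(t,s)=-G^\sigma_{kl}(1-t,s). \tag{7}$$

By the Arzelà–Ascoli theorem, the pairs $G_{kl}=(G^1_{kl},G^7_{kl})$ form a relatively compact family in the supremum norm. A diagonal argument gives an infinite set of odd $l\ge3$ along which $G_{kl}$ converges, for every even $k$, to some $G_k$. Choose distinct even numbers $n_2,n_4,\dots$ with $\|G_{n_i}-G_{n_{i+2}}\|<\varepsilon2^{-i}$. Then choose distinct odd numbers $n_3,n_5,\dots$ from the above set, so large that

$$\|G_{n_i,n_{i+1}}-G_{n_{i+2},n_{i+1}}\|<\varepsilon2^{-i}\qquad(i\text{ even}). \tag{8}$$

Put $n_1=1$. Set all other coordinates equal to zero, and rename the coordinate $n_i$ as $i$.

Extend $G^\sigma_{kl}$ to all real $s$ by truncating $s$ to $[-1,1]$. Define $\psi_i^\sigma$ successively by $\psi_2^\sigma(0)=0$, $\psi^\sigma_{i+1}(0)=\psi^\sigma_i(1)$ and

$$(\psi_i^\sigma)'(t)=-G^\sigma_{i,i+1}(t,\psi_i^\sigma(t))+s_\sigma\varepsilon2^{-i}. \tag{9}$$

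Let $i$ be even. The functions $t\mapsto\psi_i^\sigma(1-t)$ and $\psi^\sigma_{i+1}$ have the same initial value. By (7) and (8), the right sides of their differential equations differ by $O(\varepsilon2^{-i})$. Gronwall's inequality gives

$$|\psi^\sigma_{i+2}(0)-\psi^\sigma_i(0)|=O(\varepsilon2^{-i}).$$

Summing and using (9), we see that all $\psi_i^\sigma$ and their derivatives are $O(\varepsilon)$-small. In particular, the truncation is never active.

Take $\Psi$ and $\phi$ from Lemma 2.4, and let

$$\hat C:=\{(x,z):x\in\Delta,\ \phi(x)\le z\le50\}.$$

A solution $(x,z)$ on $\hat C$ must have $z=\phi(x)$. Differentiating along segments of $\Delta$, we find that $x$ solves VI$(F,\Delta)$ for

$$F(x):=F^0(x)+\nabla\Psi(x)+\tau(x,\phi(x)).$$

Here $F-F^0$ is $O(\varepsilon)$-small.

On $\Sigma_i^\sigma$ we have $\phi=\frac12|x|^2+\eta w(r)+\psi_i^\sigma(t)$, and $\Psi$ is constant along rays. So the equation $\langle F(x),x\rangle=0$ is (6) with $s=\psi_i^\sigma(t)$. Where it holds, (9) gives

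$$r\,(F_{i+1}-F_i)=(\psi_i^\sigma)'(t)+G^\sigma_{i,i+1}(t,\psi_i^\sigma(t))=s_\sigma\varepsilon2^{-i}.$$

Thus (1) holds, and Lemma 2.3 gives a contradiction. □

These drifts tend to zero. In the second model, circulation in a single plane sustains drifts of constant strength.

**Proposition 2.6** *Let $S$ be a nonsymmetric $2\times2$ matrix, and let $T_S(x,u,z):=(-x,Su,1)$ on*

$$Z:=\Delta\times\{u\in\mathbb R^2:|u|\le1\}\times[-50,50].$$

*Then there is a nonempty compact convex set $\hat C\subset Z$ with $m(f_{T_S},\hat C)>0$.*

**Proof:** Constants in this proof may depend on $S$. Let $u^1:[0,1]\to\mathbb R^2$ traverse a circle of small radius $\kappa$ at constant speed, starting and ending at 0. Since $S$ is not symmetric, we can orient it so that

$$\omega:=\int_0^1\langle Su^1,(u^1)'\rangle\,dt>0.$$

Put $u^7(t):=u^1(1-t)$ and

$$\psi^\sigma(t):=s_\sigma\omega t-\int_0^t\langle Su^\sigma,(u^\sigma)'\rangle .$$

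These functions vanish at 0 and 1. Apply Lemma 2.4, with the same data for every $i$, to $\psi^\sigma$ and to the two components of $u^\sigma$. This gives $\Psi$, $\phi=\phi_0+\Psi$ and $U:\Delta\to\mathbb R^2$.

For small $\kappa$ we have $|U|\le1$. By the linearity in Lemma 2.4, $\phi-\langle v,U\rangle$ is convex and lower semicontinuous whenever $|v|\le3\|S\|$. Adding $\langle v,u\rangle$ and taking the supremum over these $v$, we see that

$$\hat C:=\{(x,u,z)\in Z:\ \phi(x)+3\|S\|\,|u-U(x)|\le z\}$$

is convex and compact. It contains $(y,U(y),\phi(y))$ for every $y\in\Delta$.

Define $F_i:=F^0_i+\partial_i\Psi+\langle SU,\partial_iU\rangle$. Then $F-F^0$ is $O(\kappa)$-small, and $r(F_{i+1}-F_i)=s_\sigma\omega$ on all of $\Sigma_i^\sigma$. Fix $\kappa$ small enough. By Lemma 2.3, VI$(F+c,\Delta)$ has no solution for any constant vector $c$ with $\|c\|_\infty\le\omega/20$.

Suppose that some $x\in\Delta$ satisfies $\langle F(x),y-x\rangle\ge-\theta^2$ for all $y\in\Delta$. The Brøndsted–Rockafellar theorem [6] gives $x'\in\Delta$ and $v'\in\ell_\infty$ such that

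$$\|x'-x\|_1\le\theta,\qquad\|v'-F(x)\|_\infty\le\theta,\qquad\langle v',y-x'\rangle\ge0\ \text{ for all } y\in\Delta.$$

Then $x'$ solves VI$(F+c,\Delta)$ with $c=v'-F(x')=O(\theta)$, which is impossible for small $\theta$. So there is a fixed $\theta>0$ such that each $x\in\Delta$ admits $y\in\Delta$ with $\langle F(x),y-x\rangle<-\theta^2$.

Now take $\zeta=(x,u,z)\in\hat C$, any $y\in\Delta$, and $\zeta'=(y,U(y),\phi(y))$. We have

$$\langle Su,U(y)-u\rangle\le\langle SU(x),U(y)-U(x)\rangle+3\|S\|\,|u-U(x)|.$$

Together with the definition of $\hat C$, this yields

$$\begin{aligned}\langle T_S(\zeta),\zeta'-\zeta\rangle&\le-\langle x,y-x\rangle+\langle SU(x),U(y)-U(x)\rangle+\phi(y)-\phi(x)\\&\le\langle F(x),y-x\rangle+O(\|y-x\|_1^2).\end{aligned}$$

Choose $y$ as in the previous paragraph and replace it by $x+t(y-x)$. The right side is then at most $-t\theta^2+O(t^2)$. For a fixed small $t$, this is a negative bound independent of $\zeta$. □

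## 3 Existence and Nonexistence Results

We now locate the two models inside a given problem. Smoothness is needed only along one sequence of directions, which will matter in section 4.

**Definition 3.1** *Let $x_0\in K$, and let $(e_i)$ be a weakly null sequence in $X$. For $y\in\ell_1$ put*

$$Ly:=\sum_i y_ie_i,\qquad P_i(y):=\langle T(x_0+Ly),e_i\rangle .$$

*We call $(e_i)$ a negative sequence at $x_0$ if:*

- **N1.** *$x_0+Ly\in K$ for $y$ near 0, and $P=(P_i)$ is of class $C^1$ there, as a map from $\ell_1$ to $\ell_\infty$;*
- **N2.** *for each such $y$ and each $i$, both $\partial_jP_i(y)$ and $\partial_iP_j(y)$ tend to 0 as $j\to\infty$;*
- **N3.** *$\limsup_i\partial_iP_i(0)<0$.*

*We call the sequence twisted if, in addition, the bilinear form $\langle P'(0)d,d'\rangle$ is not symmetric on $\ker P(0)\subset\ell_1$.*

The norm of a matrix acting from $\ell_1$ to $\ell_\infty$ is the supremum of the moduli of its entries. In particular, a negative sequence at $x_0$ is also negative at $x_0+Ly$ for small $y$.

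**Theorem 3.2** *Suppose that there is a negative sequence at $x_0$. Then every neighborhood of $x_0$ contains an admissible set $C$ such that EP$(f,C)$ has no solution. If the sequence is twisted, $C$ can be chosen with $m(f,C)>0$.*

**Proof:** By Lemma 2.1 we may take $f=f_T$. Write $A=P'(0)$ and $A_{ij}=\partial_jP_i(0)$.

*Step 1: we may assume that $P(0)\ne0$.* Suppose that $P(0)=0$. For large $k$ and small $t\ne0$, we have $P_k(t\delta_k)=tA_{kk}+o(t)\ne0$. We move the base point to $x_0+te_k$.

If the sequence is twisted, first choose $i,j$ with $A_{ij}\ne A_{ji}$. With $P$ evaluated at $t\delta_k$, the vectors

$$\delta_i-(P_i/P_k)\delta_k,\qquad \delta_j-(P_j/P_k)\delta_k$$

lie in $\ker P$. As $t\to0$, the two ratios tend to $A_{ik}/A_{kk}$ and $A_{jk}/A_{kk}$, which are small for large $k$. Hence the sequence remains twisted at the new point.

*Step 2: rescaling.* Choose $d_0\in\ell_1$ with $\langle P(0),d_0\rangle=1$, and $d_1,d_2\in\ker P(0)$. Put $S_{kl}:=\langle Ad_l,d_k\rangle$ for $k,l\in\{1,2\}$. In the twisted case, choose $d_1,d_2$ so that $S$ is not symmetric.

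Let $\theta>0$. By N2 and N3, the vectors $|A_{kk}|^{-1/2}\delta_k$ have a bounded subsequence $(h_i)$ such that $\langle Ah_i,h_i\rangle=-1$ and

$$|\langle Ah_i,h_j\rangle|,\ \ |\langle Ah_i,d_k\rangle|,\ \ |\langle Ad_k,h_i\rangle|\ \le\ \theta\qquad(i\ne j,\ k=1,2).$$

For small $\rho>0$ define

$$J(x,u,z):=\rho\sum_i x_ih_i+\rho(u_1d_1+u_2d_2)+\rho^2zd_0,\qquad\hat T:=\rho^{-2}J^*\circ P\circ J.$$

The derivative of $\hat T$ at $\zeta$ is $(\rho^{-1}J)^*P'(J\zeta)(\rho^{-1}J)$. For small $\rho$, it differs from the derivative of $T_S$ by $O(\theta)$, uniformly on $Z$. Fix such a $\rho$.

Since $(e_i)$ is weakly null, we can discard finitely many $h_i$ and obtain $|\langle P(0),h_i\rangle|\le\theta\rho$ for all $i$. Then $\hat T(0)-T_S(0)=O(\theta)$. Hence $\hat T-T_S$ is $O(\theta)$-small on $Z$.

*Step 3: the set.* For the first assertion, restrict $\hat T$ to $u=0$ and divide it by its last component, which is positive. This does not change the solutions. The result has the form required in Proposition 2.5, with $\tau$ being $O(\theta)$-small. For small $\theta$ we obtain a compact convex set $\hat C\subset Z$ on which VI$(\hat T,\hat C)$ has no solution.

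For the second assertion, take $\hat C$ from Proposition 2.6. It depends only on $S$, so $m(f_{\hat T},\hat C)>0$ when $\theta$ is small.

In both cases put $C:=x_0+LJ(\hat C)$. Since $(Lh_i)$ is weakly null, $LJ$ is continuous from $Z$, with coordinatewise convergence, to the weak topology of $X$. Thus $C$ is admissible, and it is as close to $x_0$ as we wish when $\rho$ is small. The identity

$$\langle T(x_0+LJ\zeta),LJ(\zeta'-\zeta)\rangle=\rho^2\langle\hat T(\zeta),\zeta'-\zeta\rangle$$

transfers both conclusions from $\hat C$ to $C$. □

When $T$ is differentiable at $x$, define

$$\mu(x):=\inf\bigl\{\liminf_i\,\langle T'(x)e_i,e_i\rangle:\ \|e_i\|=1,\ e_i\rightharpoonup0\bigr\},$$

with $\inf\emptyset=+\infty$. In an infinite dimensional Hilbert space, this is the bottom of the essential spectrum of the symmetric part of $T'(x)$.

**Theorem 3.3** *Let $T$ be of class $C^1$ near an interior point $x_0$ of $K$.*

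1. *If $\mu(x_0)>0$, then EP$(f,C)$ has a solution for every admissible $C$ in some neighborhood of $x_0$.*
2. *If $\mu(x_0)<0$, then every neighborhood of $x_0$ contains an admissible $C$ for which EP$(f,C)$ has no solution.*
3. *If $\mu(x_0)<0$ and the form $\langle T'(x_0)\cdot,\cdot\rangle$ is not symmetric on $\ker T(x_0)$, then this $C$ can be chosen with $m(f,C)>0$.*

**Proof:** If $\mu(x_0)<0$, take a weakly null sequence with $\lim\langle T'(x_0)e_i,e_i\rangle<0$. It satisfies N1–N3. For item 3, replace $e_1,e_2$ by two vectors of $\ker T(x_0)$ on which symmetry fails. Items 2 and 3 now follow from Theorem 3.2.

Item 1 is a standard compactness argument, in the manner of [5]. Put $A=T'(x_0)$. Choose a ball about $x_0$ on which $T-A$ has Lipschitz constant $c<\mu(x_0)$, and let $C$ be an admissible subset of this ball. For finite nonempty $Y\subset C$, the set

$$C_Y:=\{x\in C:f_T(x,y)\ge0\text{ for all }y\in Y\}$$

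is norm closed. It is nonempty by Ky Fan's inequality on the convex hull of $Y$.

Suppose that for each $\theta>0$ some $C_Y$ is covered by finitely many balls of radius $\theta$. Then an ultrafilter containing all the sets $C_Y$ is Cauchy, and its limit is a solution.

Otherwise, for some $\theta>0$, we can choose a $\theta$-separated sequence in $C$ with $x_{k+1}\in C_{\{x_1,\dots,x_k\}}$. Pass to a subsequence converging weakly to a point $x$. By Mazur's theorem and the boundedness of $T$ on $C$, we have $\limsup\langle T(x_k),x_k-x\rangle\le0$. On the other hand, $h_k:=x_k-x$ eventually has norm at least $\theta/2$, and

$$\langle T(x_k),h_k\rangle\ge\langle T(x),h_k\rangle+\langle Ah_k,h_k\rangle-c\|h_k\|^2 .$$

The lower limit of the right side is positive, a contradiction. □

Proximal regularization turns this into an exact criterion.

**Corollary 3.4** *Let $X$ be a Hilbert space, and let $T$ and $x_0$ be as in Theorem 3.3. Then $\mu(x_0)\ge0$ if and only if, for every $\lambda>0$, the equilibrium problem for*

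$$f(x,y)+\lambda\langle x-x_0,y-x\rangle$$

*is solvable on all admissible sets in some neighborhood of $x_0$.*

**Proof:** The added term replaces $\mu(x_0)$ by $\mu(x_0)+\lambda$. □

**Remark 3.5** Theorem 1.1 does not extend word for word to nonlinear operators. The function $\sum_i\sin^2x_i$ is weakly lower semicontinuous on $\ell_2$, so its gradient $T(x)=(\sin2x_i)_i$ defines a hereditarily solvable problem. But $2\delta_k\rightharpoonup0$ and $\langle T(2\delta_k),2\delta_k\rangle=2\sin4<0$, so $T$ is not pseudomonotone in the sense of Brezis. Also, the value $\mu(x_0)=0$ alone decides nothing: in $\ell_2$, compare $T=0$ with $T(x)=-|x|^2x$ at the origin.

## 4 Applications

We begin with case (a). The first item below extends Theorem 1.1 to all Banach spaces and to a single right-hand side.

**Theorem 4.1** *In case (a):*

1. *$f$ is hereditarily solvable if and only if $x\mapsto\langle Ax,x\rangle$ is weakly sequentially lower semicontinuous;*
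2. *$f$ has no gap if and only if this condition holds or $A$ is symmetric.*

**Proof:** Here $\mu$ is constant, and the semicontinuity condition is equivalent to $\mu\ge0$. If it holds, the Eberlein–Šmulian theorem shows that each $f(\cdot,y)$ is weakly upper semicontinuous on admissible sets, and Ky Fan's inequality gives a solution. If $A$ is symmetric, Lemma 2.2 shows that $f$ has no gap. If $\mu<0$, Theorem 3.3 shows that $f$ is not hereditarily solvable.

Finally, suppose that $\mu<0$ and $\langle Av_1,v_2\rangle\ne\langle Av_2,v_1\rangle$. Take $e_k\rightharpoonup0$ with $\lim\langle Ae_k,e_k\rangle<0$, and put $x_0=te_k$. The vectors

$$v_j-\frac{\langle T(x_0),v_j\rangle}{\langle T(x_0),e_k\rangle}\,e_k\qquad(j=1,2)$$

lie in $\ker T(x_0)$. They tend to $v_j$ as first $t\to\infty$ and then $k\to\infty$. So item 3 of Theorem 3.3 applies at a suitable $x_0$. □

For example, consider in a Hilbert space the bifunction of [13], Proposition 2.6,

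$$f(x,y)=\langle Ay,y\rangle+\langle x,By\rangle-\langle Ax,x\rangle,$$

with $A$ any bounded self-adjoint operator and $B$ bounded and skew. It has no gap exactly when $B=0$ or the essential spectrum of $A$ is nonnegative.

In cases (b) and (c), the map $a$ may be nowhere differentiable. We obtain N1 by placing an independent noise in the base point, which replaces $a$ by a mollification. This requires two lemmas, both proved by classical methods.

**Lemma 4.2** *Let $V_1,V_2,\dots$ be independent random vectors, each uniformly distributed on the $2n$ signed unit vectors of $\mathbb R^n$. Then $N:=\sum k^{-2}V_k$ satisfies $|N|<2$ and has a $C^\infty$ density.*

**Proof:** The bound is clear. The characteristic function of $N$ is

$$\prod_k\ \frac1n\sum_{j=1}^n\cos(\lambda_j/k^2).$$

If $\|\lambda\|_\infty=s^2$, each factor with $s\le k\le2s$ has modulus at most $1-(1-\cos\frac14)/n$. There are at least $s-1$ such factors. So the characteristic function decays faster than every power of $|\lambda|$. □

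**Lemma 4.3** *Give $\Omega$ its normalized Lebesgue measure, and partition it, up to a null set, into finitely many open cells. Let $\mathcal B_1,\mathcal B_2,\dots$ be bases of $\mathbb R^n$. Then there are Lipschitz functions $v_k$, vanishing outside the union of the cells, such that $\nabla v_k$ is uniformly distributed on $\pm\mathcal B_k$, and the partition and the gradients $\nabla v_1,\nabla v_2,\dots$ are mutually independent.*

**Proof:** We use the pyramid construction (see [7]). Given a basis $b_1,\dots,b_n$, the function $1-\max_j|\langle b_j,x\rangle|$ is positive exactly on an open parallelepiped. There its gradient takes the $2n$ values $\pm b_j$ on open pyramids of equal volume.

By Vitali's theorem, any bounded open set can be filled, up to a null set, by disjoint scaled translates of this parallelepiped. Place the correspondingly rescaled function on each copy, and zero elsewhere. The result is Lipschitz. Its gradient has the required distribution on the open set, and is locally constant on an open subset of full measure.

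To define $v_k$, do this with $\mathcal B_k$ in each of the finitely many open sets determined by a cell and by the values of $\nabla v_1,\dots,\nabla v_{k-1}$. □

Call $a$ *variational* if there is a $C^1$ function $W$ such that:

- in case (b), $a=\nabla W$ on the interior of $K_0$;
- in case (c), $a(\xi)=\nabla W(\xi)+B\xi$, with $B$ a constant skew matrix.

In case (c), the term $B\xi$ contributes nothing to $\operatorname{div}a(\nabla u)$.

**Theorem 4.4** *In each of the cases (b) and (c):*

1. *The following are equivalent: $f$ is hereditarily solvable; $f_T$ satisfies P4; $a$ is monotone.*
2. *$f$ has no gap if and only if $a$ is monotone or variational.*

**Proof:** Let $D$ denote the identity in case (b) and the gradient in case (c). In case (b), also put $\Omega=(0,1)$ and $h=0$. Then

$$\langle T(u),v\rangle=\int_\Omega\langle a(Du),Dv\rangle-\langle h,v\rangle,$$

and $T$ is continuous.

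**Sufficient conditions.** If $a$ is monotone, then $f_T$ satisfies P4, and P4 implies hereditary solvability by Lemma 2.2.

If $a$ is variational, item 2 of that lemma applies with $V(u)=\int W(Du)-\langle h,u\rangle$. In case (b), we extend $W$ to $K_0$ by continuity. In case (c) with $p\ge2$, we use that $\int\langle B\nabla u,\nabla v\rangle=0$ on $X$. In case (c) with $p<2$ we have $B=0$, because the circulation of $a$ around circles of radius $R$ centered at 0 is $O(R^p)$.

**Necessary conditions.** Suppose that $a$ is not monotone. We construct a negative sequence, which is twisted if $a$ is not variational. Theorem 3.2 then gives both items.

*Step 1: mollification.* With $N$ as in Lemma 4.2, put

$$\bar a(\xi):=\mathbb E\,a(\xi+\gamma N),\qquad\gamma>0.$$

In case (b), consider it on the open convex set of points at distance more than $2\gamma$ from the complement of $K_0$. The map $\bar a$ is smooth, and it tends to $a$ locally uniformly as $\gamma\to0$. For small $\gamma$ it is therefore not monotone. So $\langle\bar a'(\xi_0)b_1,b_1\rangle<0$ for some $\xi_0$ and $b_1$. Complete $b_1$ to a basis by short vectors, so that

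$$\sum_{j=1}^n\langle\bar a'(\xi_0)b_j,b_j\rangle<0. \tag{10}$$

Put $\Lambda:=\bar a'-(\bar a')^t$, and suppose for the moment that $a$ is not variational. In case (b), $a$ has nonzero circulation around some triangle in the interior of $K_0$. So $\Lambda\not\equiv0$ for small $\gamma$. In case (c), $\Lambda$ is nonconstant for small $\gamma$. Indeed, otherwise the skew part of the distributional derivative of $a$ would be a constant $B$, and $a(\xi)-B\xi$ would be a gradient. We now fix such a small $\gamma$.

*Step 2: four initial directions.* We choose $u\in K$, functions $e_1,\dots,e_4\in X$, and a finite partition of $\Omega$ into open cells, up to a null set, with these properties:

- $Du$ and $De_1,\dots,De_4$ are constant on each cell, and $Du$ takes values in the domain of $\bar a$;
- $Du=\xi_0$ on some cell $Q$;
- if $a$ is not variational, the skew $4\times4$ matrix with entries $\int\langle\Lambda(Du)De_j,De_i\rangle$ is invertible.

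If $a$ is variational, take $e_1=\dots=e_4=0$. Only the first two properties are then needed, and a constant $u$ in case (b), or a suitable piecewise affine $u$ in case (c), has them. Suppose now that $a$ is not variational.

In case (b), choose $\xi_1,b,b'$ with $\langle\Lambda(\xi_1)b,b'\rangle\ne0$, and divide $\Omega$ into three intervals. Let $u=\xi_0$ on the first and $u=\xi_1$ on the other two. Let $e_1,e_2$ equal $b,b'$ on the second interval and vanish elsewhere. Define $e_3,e_4$ in the same way on the third.

In case (c), we claim that there are a point $\xi_1$, a symmetric matrix $H$ and an index $j$ with

$$\sum_{i,k}\partial_k\Lambda_{ij}(\xi_1)H_{ki}\ne0. \tag{11}$$

If not, $\partial_k\Lambda_{ij}$ is antisymmetric in $(k,i)$ as well as in $(i,j)$, and so it is invariant under cyclic permutations of the indices. Its cyclic sum vanishes because $\Lambda_{ij}=\partial_j\bar a_i-\partial_i\bar a_j$. Then $\Lambda$ is constant, contrary to Step 1.

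Take three disjoint closed balls in $\Omega$. Choose $u\in C_c^\infty(\Omega)$ with gradient $\xi_0$ on the first ball, and with gradient $\xi_1$ and Hessian $H$ at the centers of the other two. For test functions $v,v'$, integration by parts gives

$$\int\langle\Lambda(\nabla u)\nabla v,\nabla v'\rangle=-\int v'\sum_{i,j}\partial_i\bigl[\Lambda_{ij}(\nabla u)\bigr]\,\partial_jv .$$

By (11), this is nonzero for a suitable pair $e_1,e_2$ supported inside the second ball, and for a pair $e_3,e_4$ supported inside the third. Now replace the five functions by their piecewise affine interpolants on a fine regular triangulation. The gradients change by a uniformly small amount, so the three properties hold. The cells are the nonempty intersections of $\Omega$ with the open simplices.

*Step 3: the base point and the sequence.* Choose $v_1,v_1',v_2,v_2',\dots\in X$ such that the partition and all the $Dv_k$ and $Dv_k'$ are mutually independent. We require $Dv_k$ to be uniform on $\{\pm b_1,\dots,\pm b_n\}$, and $Dv'_k$ to be uniform on the signed unit vectors. This is elementary in case (b), and it is Lemma 4.3 in case (c). Put

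$$x_0:=u+\gamma\sum_kk^{-2}v_k',\qquad e_i:=1_Q\,v_i\quad(i\ge5).$$

In case (c), $e_i\in X$ because $v_i$ vanishes on $\partial Q$. The functions $De_i$, $i\ge5$, are uniformly bounded and orthogonal in $L^2$. Hence $(e_i)$ is weakly null in $X$. Also $x_0+Ly\in K$ for small $y\in\ell_1$.

The noise $D(x_0-u)$ has the law of $\gamma N$, and it is independent of the family $(Du,De_1,De_2,\dots)$. Integrating it out, we obtain the exact formula

$$P_i(y)=\int_\Omega\Bigl\langle\bar a\Bigl(Du+\sum_jy_jDe_j\Bigr),De_i\Bigr\rangle-\langle h,e_i\rangle .$$

Since $\bar a$ is smooth and the $De_j$ are uniformly bounded, N1 holds, with

$$\partial_jP_i(y)=\int_\Omega\Bigl\langle\bar a'\Bigl(Du+\sum_ky_kDe_k\Bigr)De_j,De_i\Bigr\rangle .$$

Condition N2 holds because $De_j\rightharpoonup0$ in $L^2$. For $i\ge5$, the number $\partial_iP_i(0)$ is $|Q|/n$ times the sum in (10), which gives N3.

Suppose finally that $a$ is not variational. By Step 2, the skew part of $P'(0)$ is nondegenerate on the span of $\delta_1,\dots,\delta_4$. The kernel of $P(0)$ meets this span in a subspace of dimension at least 3. A nondegenerate skew form on $\mathbb R^4$ cannot vanish on such a subspace. Thus the sequence is twisted. □

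For these variational inequalities, item 1 gives a valid form of the conjecture of Iusem and Sosa. The mere existence of solutions on every admissible set implies P4. By [13], Proposition 2.5, the solutions on each such set then coincide with those of the convex feasibility problem.

In case (c), Theorem 4.4 concerns scalar equations whose coefficient depends only on the gradient. We do not know the corresponding characterization for systems.
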